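# Self-Similarity and the Possibility of Inference on Fractal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that fractal dimension can be estimated at a polynomial rate by a nearest neighbor procedure that uses no model for the fractal. This holds for self-similar measures with the open set condition, Gibbs measures on conformal repellers, and SRB measures of hyperbolic attractors with one stable direction. For strongly separated self-similar measures, and for smooth repellers of dimension below two with Lipschitz potentials, we attain the rate $(n\log n)^{-1/2}$ and give confidence intervals of that length. This rate cannot in general be improved from data of polynomial precision.

AMS (2000) *subject classification.* Primary 62G05, 62G20; secondary 28A80, 37C30, 37C45.
*Keywords and phrases.* Dimension estimation, nearest neighbors, lacunarity, Gibbs measures, adaptive filtering.

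## 1 Introduction

In 1983, Grassberger and Procaccia showed how to read the dimension of a strange attractor off a cloud of points, and such estimates have been reported ever since. Bickel and Yan (2008) regard low intrinsic dimension as one reason why high dimensional data can be analyzed at all. They study the estimate of Levina and Bickel (2005),

$$\hat m_k(x)=\Big[\frac1{k-1}\sum_{j<k}\log\frac{R_k(x)}{R_j(x)}\Big]^{-1},$$

where $R_j(x)$ is the distance from $x$ to its $j$-th nearest neighbor in a sample from a manifold. They remark that rates of convergence say little when the target is an integer, and they raise the case of fractal dimension, as met in dynamical systems. They leave that case open, expecting slow convergence. They also leave open the choice of $k$.

The existing theory supports pessimism, since its error bounds for fractal dimension are logarithmic. An error of order $1/\log n$ is only halved when the sample size is squared.

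Is this intrinsic to fractals? It is if we assume only that the mass of a ball is comparable to a power of its radius. It is not for the main classes of fractals generated by hyperbolic dynamics that we consider here. Table 1 lists what we prove for a single estimate. Its only tuning constant is a fixed $\varepsilon\in(0,\frac12)$. In the table, $D$ is the dimension of the support and $\gamma\le1$ is a Hölder exponent.

Table 1. Error of the estimate of Section 4

| Distribution | Error |
|---|---|
| Exact dimensional, as in (2.1) | $o(1)$ |
| Ahlfors regular | $1/\log n$ |
| Self-similar, open set condition | $n^{-c}$, some $c>0$ |
| Hyperbolic attractor, one stable direction | $n^{-c}$, some $c>0$ |
| Conformal repeller, $D\ge2(1-\varepsilon)\gamma$ | $n^{-(1-\varepsilon)\gamma/D+o(1)}$ |
| Conformal repeller, $D<2(1-\varepsilon)\gamma$ | $(n\log n)^{-1/2}$ |
| Self-similar, strongly separated, any dimension | $(n\log n)^{-1/2}$ |

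In the last two rows we also obtain confidence intervals for the true dimension. For repellers and attractors the data may come from a single orbit.

Section 2 describes the source of the bias and earlier work, and Section 3 introduces the distributions. The estimate, the theorems and their proofs are in Section 4.

## 2 Bias Issues in Dimension Estimation

Let $X,X_1,\dots,X_n$ be i.i.d. with law $\mu$ on $\mathbb R^d$ and compact support $S$. Our estimates are scale invariant, so we take $\operatorname{diam}S\le1$. Write $F(x,r)=\mu(B(x,r))$ for the mass of a closed ball. We assume that, for some $a_0>0$ and $m>0$,

$$F(x,r)\le Cr^{a_0}\ \text{ for all }x,r,\qquad \lim_{r\to0}\frac{\log F(x,r)}{\log r}=m\ \text{ for }\mu\text{-a.e. }x.\tag{2.1}$$

Then $m$ is both the Hausdorff and the information dimension of $\mu$ (Young, 1982). We estimate $\theta=1/m$. The measure is *Ahlfors regular* if $C^{-1}r^m\le F(x,r)\le Cr^m$ for $x\in S$ and $r\le1$. Throughout, $C$ and $c$ are positive constants that may change from line to line and do not depend on $n$.

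Nearest neighbor distances are governed by

$$\rho(x,p)=\min\{r:F(x,r)\ge p\},\qquad \ell(x,t)=-\log\rho(x,e^{-t}),\quad t\ge0.$$

Put $\ell(x,t)=0$ for $t<0$, and $\bar\ell(t)=\mathbb E\ell(X,t)$. For $x\in S$ the function $\ell(x,\cdot)$ is nondecreasing, and (2.1) gives

$$0\le\ell(x,t)\le C(1+t)\quad(t\ge0),\qquad \bar\ell(t)/t\to\theta.\tag{2.2}$$

So $\theta$ is the asymptotic slope of a curve. The statistic $1/\hat m_k$ measures a local slope near $t=\log(n/k)$, while Pettis et al. (1979) and Badii and Politi (1985) fit a line over a range of scales.

The difficulty is that $\bar\ell(t)-\theta t$ need not converge. For the uniform measure on the middle third Cantor set it is periodic and not constant. Local slopes then oscillate forever, and a fitted line typically has a bias that decays like a power of $\log n$. This effect is called lacunarity. See Theiler (1988) and, for estimates of the form $\hat m_k$, del Amo, Datseris and Holland (2024). A single period can be removed by sampling at its multiples (Zhou, Jiang and Sornette, 2007). In general, however, there are infinitely many frequencies, all unknown.

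On manifolds the limit theory is well developed (Penrose and Yukich, 2013). For fractals much less is known. Cutler and Dawson (1990) prove normal limits for a log nearest neighbor distance, which locate the dimension to order $(\log n)^{-1/2}$. Denker and Keller (1986) and Keller (1997) obtain root-$n$ limit laws over a fixed range of radii, but these are centered at the slope over that range and not at the dimension. Cholaquidis, Cuevas and Pateiro-López (2024) prove consistency of several estimates, with bounds of order $1/\log n$ in special cases. We know of no earlier estimate proved to have a polynomial rate throughout any of the three classes of Section 3.

We describe the oscillations through

$$\zeta(z)=\int_0^\infty e^{-zt}\bar\ell(t)\,dt,\qquad \operatorname{Re}z>0,$$

and use two conditions, for $0<\beta\le1$ and $\nu\in\{0,1,2\}$.

$\mathrm M(\beta)$: $\zeta$ extends meromorphically to $\operatorname{Re}z>-\beta$.

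$\mathrm V(\nu)$: $\mathbb E(\ell(X,t)-\theta t)^2\le C(1+t)^\nu$ for $t\ge0$.

By (2.2), $\mathrm V(2)$ always holds. Condition $\mathrm M(\beta)$ places no restriction on the location of the poles or the growth of $\zeta$. This matters because, even for self-similar measures, poles can lie on the imaginary axis or come arbitrarily close to it.

Three ideas come from elsewhere. Describing lacunarity by complex poles goes back at least to Bessis et al. (1987); see also Lapidus and van Frankenhuijsen (2013). Continuing such transforms by transfer operators is the method of Pollicott (1985) and Lalley (1989). Choosing a filter by convex programming, and comparing it with an unknown good filter by commuting the two, is due to Nemirovski (1992); see Juditsky and Nemirovski (2009) and Harchaoui et al. (2018). Our contribution is to show that the nearest neighbor curve of a dynamically generated measure satisfies $\mathrm M(\beta)$, that this alone supplies a good filter, and that inference is possible after the filter has been chosen from the data.

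## 3 Dynamically Generated Distributions

We consider three families.

**a) Self-similar measures.** Here $\mu=\sum_ip_i\,\mu\circ\phi_i^{-1}$, where $p_i>0$ and the $\phi_i$ are finitely many, and at least two, contracting similarities with ratios $r_i$. We assume the open set condition: for some nonempty open $O$, the sets $\phi_i(O)$ are disjoint subsets of $O$. The measure is *strongly separated* if the sets $\phi_i(S)$ are disjoint.

**b) Conformal repellers.** Here $S$ is an infinite compact set and $f:S\to S$ is continuous, open and topologically mixing. Uniformly as $|x-y|\to0$,

$$|fx-fy|=e^{\lambda(x)}|x-y|\big(1+O(|x-y|^\gamma)\big),\tag{3.1}$$

where $0<\gamma\le1$ and $\lambda>0$ is $\gamma$-Hölder. The measure $\mu$ is the equilibrium state of a $\gamma$-Hölder potential, and $D$ is the Hausdorff dimension of $S$. Examples are nonlinear Cantor sets and, after passing to an iterate, hyperbolic Julia sets. Strongly separated self-similar measures are also of this type.

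**c) Hyperbolic attractors.** Here $\Phi$ is a $C^2$ diffeomorphism of a smooth submanifold $\mathbb M\subset\mathbb R^d$. The set $S$ is a topologically mixing hyperbolic attractor with $\dim E^s=1$ and $\dim E^u=d_u\ge1$, and $\mu$ is its SRB measure. The class is preserved by smooth embeddings, such as delay coordinates.

For types b) and c), $\mu$ has support $S$ and is the image, under a Hölder coding map, of a Gibbs measure on a mixing subshift of finite type. We use the following standard facts; see Bowen (1975), Parry and Pollicott (1990), and Przytycki and Urbański (2010). For a function $\chi$, write $\chi_k$ for its sum over $k$ steps of the orbit.

A) There is $\vartheta<1$ such that cylinders $E,E'$ separated by $k$ coordinates satisfy $|\mu(E\cap E')-\mu(E)\mu(E')|\le C\vartheta^k\mu(E)\mu(E')$.

B) If $\chi$ is Hölder with mean zero, then $\mathbb E\max_{j\le k}\chi_j^2\le Ck$. Either the $\chi_k$ are uniformly bounded, or they obey the functional central limit theorem with positive variance (Denker and Philipp, 1984).

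C) In type b), $f$ has inverse branches on balls of a fixed radius. There is a $\gamma$-Hölder $\psi$ such that $\sum_{fy=x}e^{-\psi(y)}=1$, and $\mu(fE)=\int_Ee^\psi d\mu$ whenever $f$ is injective on $E$. Passing to an iterate, we may take $\psi>0$. By Bowen's formula (see Rugh, 2008), $D$ is also the box dimension of $S$, and $\sup_x\sum_{f^ky=x}e^{-s\lambda_k(y)}$ decays exponentially in $k$ for $s>D$.

D) In type c), $E^u$ is Hölder and unstable manifolds lie in $S$. In a box of fixed size about any point, $\mu$ is a mixture of measures on local unstable manifolds, whose densities have uniformly Hölder logarithms (Pesin and Sinai, 1982).

## 4 Some Results on Rates and Confidence Intervals

Fix $0<\varepsilon<\frac12$. Let $T=\log(n-1)$, let $K=2H$ be the least even integer with $K\ge T^2$, and put

$$\delta=\frac{\varepsilon T}{3K},\qquad t_j=T-j\delta,\qquad N_j=\lfloor e^{t_j}\rfloor,\qquad 0\le j\le3K.$$

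With neighbors of $X_i$ taken among the other observations, define

$$Y_{ij}=\sum_{k=1}^{n-N_j}\frac{\binom{n-1-k}{N_j-1}}{\binom{n-1}{N_j}}\log R_k(X_i),\qquad Y_j=\frac1n\sum_{i=1}^nY_{ij}.$$

Thus $Y_{ij}$ is the log distance from $X_i$ to a subsample of size $N_j$, averaged over all such subsamples.

A *filter* is a vector $w=(w_0,\dots,w_K)$ with $\sum w_l=1$ and $\sum|w_l|\le2$. It acts by $(w*Y)_j=\sum_lw_lY_{j+l}$, and it maps a line to a line of the same slope. Let $(\hat w,\hat a,\hat\theta)$ be any measurable minimizer, over filters $w$ and real $a,\theta'$, of

$$\Delta(w,a,\theta')=\max_{0\le j\le2K}\big|(w*Y)_j-a-\theta'\delta j\big|.\tag{4.1}$$

This is a linear program with $O(\log^2n)$ variables and constraints. It makes the nearest neighbor curve as straight as a filter can, and reports the slope. The estimated dimension is $1/\hat\theta$.

Our first theorem involves no dynamics. We write $\|\cdot\|_2$ for the root mean square.

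**THEOREM 4.1.** *Assume (2.1).*

*(i) $\|\hat\theta-\theta\|_2\to0$. If $\mu$ is Ahlfors regular, then $\|\hat\theta-\theta\|_2=O(1/\log n)$.*

*(ii) Under $\mathrm M(\beta)$ and $\mathrm V(\nu)$, for every $0<b<\beta$,*

$$\|\hat\theta-\theta\|_2=O\big(n^{-1/2}(\log n)^{\nu/2-1}+n^{-(1-\varepsilon)b}\big).$$

PROOF. Put $y_j=\mathbb EY_j$, $\xi=Y-y$ and $\eta=(T^\nu/n)^{1/2}$. We need three lemmas. The first reduces the problem to finding one good filter.

**LEMMA 4.1.** *For every filter $w$ and real $a$, $\ |\hat\theta-\theta|\le24\,\Delta(w,a,\theta)/(\varepsilon T)$.*

PROOF. Write $\Delta=\Delta(w,a,\theta)$, which is at least the minimum of (4.1). On $0\le j\le K$, the sequence $w*\hat w*Y=\hat w*w*Y$ is within $2\Delta$ of a line $a'+\hat\theta\delta j$, and also within $2\Delta$ of a line $a''+\theta\delta j$. Comparing $j=0$ with $j=K$ gives $|\hat\theta-\theta|K\delta\le8\Delta$. □

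Let $R_{k,N}(x)$ be the $k$-th smallest distance from $x$ to $N$ independent draws from $\mu$. By the quantile transformation, jointly with $X$,

$$-\log R_{k,N}(X)=_d\ell(X,G_k),\tag{4.2}$$

where $G_k$ is independent of $X$ and is the $k$-th largest of $N$ standard exponential variables. For $k=1,2$ we have $\mathbb E(G_k-\log N)^2\le C$.

**LEMMA 4.2.** *For every $\varphi\in L^2(\mu)$ and $N_j\ge2$,*

$$\operatorname{Var}\Big(\frac1n\sum_i(Y_{ij}-\varphi(X_i))\Big)\le\frac{C_d}n\max_{k=1,2}\mathbb E\big(\log R_{k,N_j}(X)-\varphi(X)\big)^2.$$

PROOF. Write $N=N_j$, and let $\Sigma$ be the sum of $\log R_1-\varphi$ over the points of a sample $x_0,\dots,x_N$. Our statistic is the $U$-statistic with kernel $\Sigma/(N+1)$. By Hoeffding's variance bound, its variance is at most $\operatorname{Var}\Sigma/(n(N+1))$.

Let $\Sigma'$ be the same sum computed without $x_0$. The Efron–Stein inequality gives $\operatorname{Var}\Sigma\le(N+1)\mathbb E(\Sigma-\Sigma')^2$. Now

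$$\Sigma-\Sigma'=\log R_1(x_0)-\varphi(x_0)-\sum_{i\in I}\log\frac{R_2}{R_1}(x_i),$$

where $I$ indexes the points whose unique nearest neighbor is $x_0$. Any two of them subtend an angle greater than $\pi/3$ at $x_0$, so $|I|\le C_d$. Each point has at most one unique nearest neighbor. By Cauchy–Schwarz and exchangeability, the second moment of the last sum is therefore at most $C_d\mathbb E\log^2(R_{2,N}/R_{1,N})(X)$. The lemma follows. □

Taking $\varphi=-\theta t_j$ and using (4.2) and $\mathrm V(\nu)$, we obtain

$$\max_j\|\xi_j\|_2\le C\eta.\tag{4.3}$$

The third lemma is the main step. A filter occupying an arbitrarily small fraction of the window removes the bias.

**LEMMA 4.3.** *Assume $\mathrm M(\beta)$, and fix $0<b<\beta$ and $0<\kappa\le\frac12$. For all large $n$ there are a nonrandom filter $w^0$, supported in $[0,\kappa K]$, and a number $a$ such that*

$$|(w^0*y)_j-a-\theta\delta j|\le Cn^{-(1-\varepsilon)b},\qquad 0\le j\le(3-\kappa)K.$$

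PROOF. By (4.2), $-y_j=\int_0^1\bar\ell(-\log p)N_j(1-p)^{N_j-1}dp$. Define

$$g(t)=\int_0^1\bar\ell(-\log p)\,e^t\exp(-pe^t)\,dp.$$

If $N=\lfloor e^t\rfloor\ge2$, then $|N(1-p)^{N-1}-e^t\exp(-pe^t)|\le C(1+Np)^2e^{-Np}$. Hence $y_j=-g(t_j)+O(T/N_j)$. This error is negligible because $b<1$.

For $0<\operatorname{Re}z<1$, Fubini's theorem gives $\int_{\mathbb R}e^{-zt}g(t)dt=\Gamma(1-z)\zeta(z)$. Associate with a filter its transform $W(z)=\sum_lw_le^{-zl\delta}$. Fourier inversion yields

$$\sum_lw_l\,g(t-l\delta)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/T}W(z)\Gamma(1-z)\zeta(z)e^{zt}\,dz.\tag{4.4}$$

On this line $|\zeta|\le CT^2$, by (2.2). Also $|\Gamma(1-z)|\le Ce^{-|\operatorname{Im}z|}$ for $-1\le\operatorname{Re}z\le\frac12$. We take $W=VU^J$, where $U^J$ damps high frequencies and $V$ cancels the remaining poles.

*High frequencies.* Let $J=\lceil2T\rceil$, $Q=\lfloor\kappa K/(2J)\rfloor$ and $\tau=Q\delta$. Then $\tau\to\kappa\varepsilon/12$. Put

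$$U(z)=\frac1Q\sum_{l=0}^{Q-1}e^{-zl\delta}=\frac{1-e^{-z\tau}}{Q(1-e^{-z\delta})}.$$

Fix $\Omega>48e/(\kappa\varepsilon)$. Increasing $b$ and $\Omega$ slightly, we may assume that $\zeta$ has no pole with $\operatorname{Re}z=-b$ or $|\operatorname{Im}z|=\Omega$.

Let $|\operatorname{Re}z|\le1$ and $x=\max(-\operatorname{Re}z,0)$. For small $\delta$ and $|\operatorname{Im}z|\le\pi/\delta$, we have $|1-e^{-z\delta}|\ge\delta|\operatorname{Im}z|/2$. Hence, for large $n$,

$$|U(z)|\le e^{\tau x}\ \text{ always},\qquad |U(z)|\le e^{\tau x-1}\ \text{ if }\ \Omega\le|\operatorname{Im}z|\le\pi/\delta.\tag{4.5}$$

*Low frequencies.* The region $\operatorname{Re}z>-b$, $|\operatorname{Im}z|<\Omega$ contains finitely many nonzero poles $z_0$, all with $\operatorname{Re}z_0\le0$. We assign a factor to each, repeated according to multiplicity.

If $z_0$ is not real, let $s$ be the multiple of $\delta$ nearest to $\pi/|\operatorname{Im}z_0|$, and take

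$$(1-e^{(z_0-z)s})(1-e^{(\bar z_0-z)s}),$$

divided by its value at $z=0$. Its coefficients are nonnegative, since $\cos(s\operatorname{Im}z_0)<0$.

If $z_0<0$, take $(1-e^{(z_0-z)s})/(1-e^{z_0s})$, with $s$ a multiple of $\delta$ in $[s_0,s_0+1]$. Its absolute coefficients sum to $(1+e^{z_0s})/(1-e^{z_0s})$. Choose the constant $s_0$ so large that the product of these sums is at most 2.

Let $V$ be the product of all the factors. It is bounded on $\operatorname{Re}z\ge-1$, uniformly in $n$, and it involves lags up to $O(1/\delta)=o(K)$. Therefore $VU^J$ is the transform of a filter $w^0$ supported in $[0,\kappa K]$.

*The contour.* Let $t=t_j$ with $j\le(3-\kappa)K$, so that $(1-\varepsilon)T\le t-J\tau\le t\le T$. Move the part of the line in (4.4) with $|\operatorname{Im}z|\le\Omega$ to $\operatorname{Re}z=-b$, and join it to the remaining rays by two horizontal segments. The only pole crossed is $0$. By (2.2), $z^2\zeta(z)\to\theta$ as $z\downarrow0$. Since $W(0)=1$, the residue is $\theta t$ plus a number that does not depend on $t$.

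On the three segments $\zeta$ is bounded, uniformly in $n$. By (4.5), the remaining contributions are as follows.

- The vertical segment gives $O(e^{-b(t-J\tau)})=O(n^{-(1-\varepsilon)b})$.
- The horizontal segments, and the rays up to height $\pi/\delta$, give $O(T^2e^{-J})=O(n^{-1})$.
- The rest of the rays gives $O(T^2e^{-\pi/\delta})=O(n^{-1})$, because of the Gamma factor and $1/\delta\ge T$.

This proves the lemma. □

To prove (ii), take $\kappa=\frac12$ and let $w$ be the convolution of $w^0$ with the uniform filter on $\{0,\dots,H-1\}$. Then $w*y$ is within $Cn^{-(1-\varepsilon)b}$ of a line $a+\theta\delta j$ for $j\le2K$. Since $|w_l|\le2/H$,

$$\max_j|(w*\xi)_j|\le\frac2H\sum_{l=0}^{3K}|\xi_l|.$$

Together with (4.3), this gives

$$\|\Delta(w,a,\theta)\|_2\le C\big(\eta+n^{-(1-\varepsilon)b}\big),\tag{4.6}$$

and Lemma 4.1 yields (ii).

For (i), use the uniform filter alone, with $\nu=2$. By (2.2) and (4.2), $\max_j|y_j+\theta t_j|$ is $o(T)$, and it is $O(1)$ in the Ahlfors regular case. Lemma 4.1 again completes the proof. □

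DISCUSSION.

1. Differences of the $Y_{ij}$ in $j$ are linear combinations of the statistics $1/\hat m_k(X_i)$. So (4.1) replaces the choice of $k$ by a data-driven choice of weights over $k$. Weights that cancel bias terms with *known* exponents are familiar from entropy estimation (Berrett, Samworth and Yuan, 2019). Here the exponents are unknown, complex and possibly infinite in number.

2. The filter $w^0$ appears only in the proof. The procedure never estimates a pole and does not need to know $\beta$.

Our main result is the following.

**THEOREM 4.2.** *Every measure of type a), b) or c) satisfies (2.1) and $\mathrm M(\beta)$ for some $\beta>0$. Hence $\|\hat\theta-\theta\|_2=O(n^{-c})$ for some $c>0$. Moreover:*

*(i) Measures of type b) satisfy $\mathrm V(1)$ and $\mathrm M(\min(1,\gamma/D))$.*

*(ii) Strongly separated self-similar measures satisfy $\mathrm V(1)$ and $\mathrm M(1)$.*

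*In particular,*

$$\|\hat\theta-\theta\|_2=O\big((n\log n)^{-1/2}\big)$$

*under the condition*

(P) *$\mu$ is strongly separated self-similar, or is of type b) with $D<2(1-\varepsilon)\gamma$.*

DISCUSSION.

1. Hyperbolic Julia sets have $D<2$ (Sullivan, 1983). So (P) holds for the equilibrium state of any Lipschitz potential on such a set, the measure of maximal entropy included, provided $\varepsilon<1-D/2$. For $C^2$ repellers on the line with Lipschitz potentials, any $\varepsilon<\frac12$ will do.

2. No arithmetic or Diophantine condition is imposed on the contraction ratios, and no nonlinearity condition on the map.

We turn to confidence intervals. Split the data into two samples of size $n$. Compute $\hat w$ from the first, and the statistics $Y'_{ij}$ from the second, $X'_1,\dots,X'_n$. Define a slope functional and local estimates by

$$\Lambda(v)=\frac1{\delta H^2}\sum_{j=0}^{H-1}(v_{j+H}-v_j),\qquad \tilde\theta_i=\Lambda(\hat w*Y'_{i\cdot}).$$

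Let $\tilde\theta$ and $s_n$ be the sample mean and standard deviation of the $\tilde\theta_i$. Although the $\tilde\theta_i$ are dependent, the usual standard error is correct outside one degenerate case.

**THEOREM 4.3.** *Assume* (P).

*(i) If $\mu$ is not Ahlfors regular, then $s_n\sqrt{\log n}$ is bounded away from $0$ and $\infty$ in probability, and*

$$\sqrt n\,(\tilde\theta-\theta)/s_n\Rightarrow\mathcal N(0,1).$$

*(ii) If $\mu$ is Ahlfors regular, then $s_n$ and $\sqrt n(\tilde\theta-\theta)$ are both $O_p(1/\log n)$.*

*Consequently, with $z_{\alpha/2}$ the upper normal quantile, the interval*

$$\tilde\theta\pm z_{\alpha/2}\big(s_n+(\log n)^{-3/4}\big)/\sqrt n$$

*has length $O_p((n\log n)^{-1/2})$. Its coverage tends to $1-\alpha$ in case (i) and to $1$ in case (ii).*

**COROLLARY 4.1.** *Let $\mu$ be of type b) or c), and let $A$ be a sufficiently large constant. Suppose the data are i.i.d., or are taken every $\lceil A\log n\rceil$ steps along one orbit started from $\mu$. Suppose they are recorded with errors of at most $n^{-A}$. Then the rates of Theorem 4.2 hold in probability. Theorem 4.3 also holds, provided the $Y_j$ are rounded to a uniformly shifted grid of mesh $1/n$ before (4.1) is solved.*

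Under (P), an orbit of length $N$ thus determines the dimension to order $N^{-1/2}$. Finally, we give two lower bounds.

**THEOREM 4.4.** *Let $\check m$ be any sequence of estimates.*

*(i) Let $\mu_p$ be the measure on the middle third Cantor set with weights $p$ and $1-p$, where $0<p<\frac12$. Suppose $\check m$ uses only the first $\lfloor A\log n\rfloor$ ternary digits of each observation, for a fixed $A$. Then the set of $p$ for which $\check m-m=o_p((n\log n)^{-1/2})$ has Lebesgue measure zero.*

*(ii) For each $n$ there is an Ahlfors regular measure on $[0,1]$, with $m\in[\frac12,1]$ and a universal regularity constant, under which $\mathbb P(|\check m-m|\ge c/\log n)\ge\frac12-o(1)$.*

DISCUSSION.

1. Some limit on precision is needed in (i), because the full digit sequence of a single observation determines $p$. Part (ii) shows that regularity of ball masses alone cannot give a polynomial rate.

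2. Our upper bounds are asymptotic for each fixed $\mu$. We claim neither uniformity over classes nor good constants, and we have not studied finite sample performance.

3. We do not know the best exponent when (P) fails. Nonuniformly hyperbolic attractors, such as Hénon's, are not covered.

PROOF OF THEOREM 4.2. We show that $\ell$ satisfies an approximate renewal equation, and then solve that equation by Laplace transform.

In type b), the map $f$ and the positive functions $\lambda,\psi$ have been defined. In type c), let $f$ be an iterate of $\Phi^{-1}$. Let $e^{\lambda(x)}$ be the factor by which the derivative $df_x$ stretches the line $T_x\mathbb M/E^u_x$, with its quotient norm, and put

$$\psi(x)=d_u\lambda(x)-\log\big|\det(df_x|E^u_x)\big|.$$

For a high enough iterate, $\lambda$ and $\psi$ are positive. Let $\gamma\le1$ be a common Hölder exponent for them and for the objects in D).

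**PROPOSITION 4.1.** *In types b) and c), for all $x\in S$, all sufficiently small $r$, and $\omega=Cr^\gamma$,*

$$e^{-\omega}F(fx,re^{\lambda(x)-\omega})\le e^{\psi(x)}F(x,r)\le e^{\omega}F(fx,re^{\lambda(x)+\omega}).\tag{4.7}$$

PROOF. In type b), (3.1) and C) show that $f(B(x,r)\cap S)$ lies between the two balls of $S$ appearing in (4.7). Its mass is $e^{\psi(x)+O(r^\gamma)}F(x,r)$.

In type c), invariance gives $F(x,r)=\mu(f(B(x,r)\cap\mathbb M))$. Use orthogonal projection onto $T_{fx}\mathbb M$ as a chart with origin $fx$. It changes distances of order $r$ from the origin by a factor $e^{O(r)}$. Let $\mathcal E$ be the image under $df_x$ of the tangent ball of radius $r$, and let $\mathcal B$ be the ball of radius $re^{\lambda(x)}$. Then $f(B(x,r)\cap\mathbb M)$ lies between $e^{-Cr}\mathcal E$ and $e^{Cr}\mathcal E$.

In orthonormal coordinates along and across $E^u$, the derivative has the form $(v,h)\mapsto(Pv+P'h,\pm e^{\lambda}h)$. Consider the slices parallel to $E^u_{fx}$ at height $e^\lambda h$. Up to a common constant, the volumes of the slices of $\mathcal E$ and $\mathcal B$ are

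$$|\det P|\,(r^2-h^2)_+^{d_u/2}\qquad\text{and}\qquad e^{d_u\lambda}(r^2-h^2)_+^{d_u/2}.$$

So every slice of $\mathcal B$ has exactly $e^{\psi(x)}$ times the volume of the corresponding slice of $\mathcal E$. The same holds after a common dilation.

By D), a local unstable manifold passing within $O(r)$ of the origin is, over $|v|\le Cr$, a graph of slope $O(r^\gamma)$. It is therefore within $O(r^{1+\gamma})$ of one slicing plane, and its conditional density with respect to $dv$ is constant up to a factor $e^{O(r^\gamma)}$. Both $\mathcal E$ and $\mathcal B$ are convex and contain the ball of radius $cr$ about the origin. A displacement of order $r^{1+\gamma}$ is thus absorbed by a dilation $e^{\pm Cr^\gamma}$. This proves the comparison (4.7) on each unstable manifold, and we integrate over them. □

Define the remainder

$$q(x,t)=\ell(x,t)-\lambda(x)-\ell(fx,t-\psi(x)),\qquad t\ge0.\tag{4.8}$$

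**LEMMA 4.4.** *In types b) and c), (2.1) and $\mathrm V(1)$ hold. Moreover:*

*(i) $\ell(x,t)\ge ct-C$ and $|\ell(x,t)-\ell(x,t')|\le C(1+|t-t'|)$ for $x\in S$ and $t,t'\ge0$.*

*(ii) Either $\mu$ is Ahlfors regular and $\mathrm V(0)$ holds, or the process $B_T(u)=T^{-1/2}(\ell(X,uT)-\theta uT)$, $0\le u\le1$, converges in law to a nondegenerate Brownian motion.*

*(iii) $\int_j^{j+1}|q(x,t)|dt\le C(1+j)\rho(x,e^{-j})^\gamma$ for $x\in S$ and $j\ge0$.*

PROOF. Fix a small $r_*$ and apply (4.7) $k$ times, starting from the radius $r_*e^{-\lambda_k(x)}$. By induction, the radius at step $j$ is within a factor 2 of $r_*e^{-\lambda_{k-j}(f^jx)}$. Indeed, the accumulated errors $\omega$ are at most $C\sum_{i\ge1}(2r_*e^{-i\min\lambda})^\gamma\le\log2$. Since $\inf_{x\in S}F(x,r_*/2)>0$, we obtain

$$c\le e^{\psi_k(x)}F(x,r_*e^{-\lambda_k(x)})\le2.$$

The functions $\lambda,\psi$ are bounded away from $0$ and $\infty$. So this inequality and the ergodic theorem give (2.1), with $\theta=\int\lambda\,d\mu/\int\psi\,d\mu$. With $k(x,t)=\max\{k:\psi_k(x)\le t\}$ and $\chi=\lambda-\theta\psi$, the inequality also gives, uniformly,

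$$\ell(x,t)=\lambda_{k(x,t)}(x)+O(1)=\theta t+\chi_{k(x,t)}(x)+O(1).$$

Part (i) follows. Since $k(x,t)\le Ct$ and $k(X,t)/t\to1/\int\psi\,d\mu$ almost surely, fact B) gives $\mathrm V(1)$ and (ii).

Part (iii) is trivial for bounded $j$. For large $j$, let $t\in[j,j+1]$ and $\omega=C\rho(x,e^{-j})^\gamma\le1$. Apply the right side of (4.7) at $r=\rho(x,e^{-t})$, and the left side as $r$ increases to that value. This yields

$$\ell(fx,t-\psi(x)-\omega)-\omega\le\ell(x,t)-\lambda(x)\le\ell(fx,t-\psi(x)+\omega)+\omega.$$

By monotonicity, $|q(x,t)|\le\omega+\ell(fx,t-\psi(x)+\omega)-\ell(fx,t-\psi(x)-\omega)$. Its integral over $[j,j+1]$ is at most $\omega+2\omega\,\ell(fx,j+2)\le C(1+j)\omega$. □

In type a), we regard $x=(x_1,x_2,\dots)$ as an i.i.d. sequence of symbols coding a point of $S$. We let $f$ be the shift, $\lambda(x)=-\log r_{x_1}$ and $\psi(x)=-\log p_{x_1}$, and define $q$ by (4.8).

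In all three types, take the Laplace transform of (4.8), iterate, and integrate over $x$. For $\operatorname{Re}z>0$ this gives

$$\zeta(z)=\sum_{k\ge0}\int e^{-z\psi_k}\,(A_z\circ f^k)\,d\mu,\qquad A_z=\frac\lambda z+\int_0^\infty e^{-zt}q(\cdot,t)\,dt.\tag{4.9}$$

It remains to continue this series.

*Type a).* A ball of radius $r$ meets boundedly many cylinders of size comparable to $r$, each of mass at most $Cr^{a_0}$. Exact dimensionality is known (Feng and Hu, 2009), so (2.1) holds. By independence, (4.9) becomes

$$\zeta(z)=\Big(1-\sum_ip_i^{1+z}\Big)^{-1}\int A_z\,d\mu.$$

It suffices to show that $\mathbb E|q(X,t)|$ decays exponentially. A cylinder of length $k$ has mass at least $(\min p_i)^k$ and diameter at most $(\max r_i)^k$, so $\rho(x,e^{-t})\le Ce^{-ct}$. Under strong separation, small balls scale exactly. Then $q=0$ for large $t$, and $\mathrm M(1)$ holds.

In general we may choose $O$ to meet $S$ (Schief, 1994). Then some word $I$ has $\phi_I(S)\subset O$. If $I$ occurs among the first $k$ symbols of $x$, the coded point is at distance at least $c(\min r_i)^k$ from $O^c$. The probability that it does not occur decays exponentially in $k$. Hence

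$$\mathbb P(\operatorname{dist}(X,O^c)\le r)\le Cr^c,$$

and in particular $\mu(O)=1$. It follows that $\mu(\phi_iE)=p_i\mu(E)$ for $E\subset O$. So $q(x,t)=0$ whenever the ball of radius $\rho(fx,e^{\psi(x)-t})$ about $fx$ lies in $O$. This fails with exponentially small probability, and $|q|\le C(1+t)$ always.

*Type b).* Fix $0<b<\min(1,\gamma/D)$ and $D<D'<\gamma/b$. Cover $S$ by $Cr^{-D'}$ sets of diameter at most $r$. Any such set containing a point with $F(x,r)<p$ has mass less than $p$. Thus

$$\mathbb P(\rho(X,p)>r)\le\min(1,Cpr^{-D'})\le Cp^br^{-bD'},$$

and so $\mathbb E\rho(X,p)^\gamma\le Cp^b$. By Lemma 4.4(iii), $zA_z$ is holomorphic on $\operatorname{Re}z>-b$ with values in $L^1(\mu)$.

Let $L_zu(x)=\sum_{fy=x}e^{-(1+z)\psi(y)}u(y)$, an entire family of operators on $C^\gamma(S)$. By C), the $k$-th term of (4.9) is $\int A_z\,L_z^k1\,d\mu$. Pairing the preimages of nearby points gives the usual Lasota–Yorke inequality

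$$\|L_z^ku\|_{C^\gamma}\le C_z\big(\Theta_k\|u\|_{C^\gamma}+\|L^k_{\operatorname{Re}z}1\|_\infty\|u\|_\infty\big),\tag{4.10}$$

where $\Theta_k=\sup_x\sum_{f^ky=x}e^{-(1+\operatorname{Re}z)\psi_k(y)-\gamma\lambda_k(y)}$. For $\operatorname{Re}z>-b$, Hölder's inequality and $\sum e^{-\psi_k}=1$ give

$$\Theta_k\le\sup_x\Big(\sum_{f^ky=x}e^{-(\gamma/b)\lambda_k(y)}\Big)^b.$$

This decays exponentially, since $\gamma/b>D$.

The unit ball of $C^\gamma(S)$ is precompact in the supremum norm. By Hennion's (1993) theorem, (4.10) therefore bounds the essential spectral radius of $L_z$ by $\liminf\Theta_k^{1/k}<1$. So $I-L_z$ is Fredholm. For $\operatorname{Re}z>0$ both terms in (4.10) decay exponentially, and $\sum L_z^k=(I-L_z)^{-1}$.

A holomorphic Fredholm family on a connected domain that is invertible at one point has a meromorphic inverse (Dyatlov and Zworski, 2019, Appendix C). Hence

$$\zeta(z)=\int A_z\,(I-L_z)^{-1}1\,d\mu$$

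is meromorphic on $\operatorname{Re}z>-b$.

*Type c).* Here $f$ is invertible, and we need $A_z$ to be Hölder. Lemma 4.4(i) and (iii) give $\sup_x\int_j^{j+1}|q(x,t)|dt\le Ce^{-cj}$. Since $|\rho(x,p)-\rho(x',p)|\le|x-x'|$, (2.2) gives

$$|\ell(x,t)-\ell(x',t)|\le e^{C(1+t)}|x-x'|.$$

The change from $\psi(x)$ to $\psi(x')$ in (4.8) is handled by monotonicity, as in Lemma 4.4. We obtain

$$\int_j^{j+1}|q(x,t)-q(x',t)|dt\le\min\big(Ce^{-cj},\,e^{C(1+j)}|x-x'|^\gamma\big)\le Ce^{-cj/2}|x-x'|^{\gamma'}$$

for some $\gamma'>0$. So $zA_z$ is holomorphic on $\operatorname{Re}z>-c/2$ with values in $C^{\gamma'}(S)$.

Lift everything to the two-sided subshift coding $f$. Let $\mathcal F_j$ be generated by the coordinates of index at least $-j$. By Sinai's lemma (Bowen, 1975), $\psi=\psi^++\varphi\circ f-\varphi$, where $\varphi,\psi^+$ are Hölder and $\psi^+$ is $\mathcal F_0$-measurable. Let $L_0$ be the normalized transfer operator of the one-sided Gibbs measure, and let $L_zu=L_0(e^{-z\psi^+}u)$.

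Put $u_z=\mathbb E(e^{z\varphi}\mid\mathcal F_0)$. The conditional laws of the past, given two futures that agree in their first $k$ symbols, have a density ratio exponentially close to 1 in $k$. So $u_z$ is entire with values in a one-sided Hölder space.

Write $e^{-z\varphi}A_z=\sum_{j\ge0}v_j$, where $v_0+\dots+v_j$ is the conditional expectation given $\mathcal F_j$. Choose the parameter $\vartheta<1$ of the Hölder space close to 1. Then $\|v_j\|_\infty\le C_z\vartheta^j$, and (4.10) holds on that space with $\Theta_k=\vartheta^k\|L_{\operatorname{Re}z}^k1\|_\infty$.

Now choose $0<\beta<\min(1,c/2)$ with $\vartheta e^{\beta\max\psi}<1$. On $\operatorname{Re}z>-\beta$ we have $|e^{-z\psi_k^+}|\le C_ze^{k\beta\max\psi}$. As in type b), $(I-L_z)^{-1}$ is therefore meromorphic there. Since $v_j\circ f^j$ is $\mathcal F_0$-measurable, splitting (4.9) according to $k<j$ or $k\ge j$ gives

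$$\zeta(z)=\sum_{j\ge0}\Big[\sum_{k<j}\int e^{z\varphi-z\psi_k^+}(v_j\circ f^k)\,d\mu+\int e^{-z\psi_j^+}(v_j\circ f^j)\,(I-L_z)^{-1}u_z\,d\mu\Big].$$

The $j$-th term is $O((1+j)(\vartheta e^{\beta\max\psi})^j)$, locally uniformly on $\operatorname{Re}z>-\beta$, once we multiply by a polynomial clearing the local poles of $z^{-1}(I-L_z)^{-1}$. This proves $\mathrm M(\beta)$.

The stated rates follow from Theorem 4.1. Under (P) we can choose $b<\beta$ with $(1-\varepsilon)b>\frac12$. □

PROOF OF THEOREM 4.3. Take $\nu=1$ in case (i) and $\nu=0$ in case (ii). Choose $b$ as above, so that $n^{-(1-\varepsilon)b}=o(\eta)$. Given the first sample, $\tilde\theta$ has mean $\Lambda(\hat w*y)$. We first show that

$$\Lambda(\hat w*y)-\theta=o_p(\eta/T).\tag{4.11}$$

Put $h_j=(\hat w*y)_j-\hat a-\theta\delta j$ for $0\le j\le2K$, so that the left side of (4.11) is $\Lambda(h)$. Now $h_j$ is the sum of the residual in (4.1), the term $(\hat\theta-\theta)\delta j$, and $-(\hat w*\xi)_j$. By (4.6), Lemma 4.1 and (4.3), its Euclidean norm satisfies $|h|=O_p(\sqrt K\eta)$.

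Fix $\kappa$ and take $w^0$ from Lemma 4.3. Commuting the two filters shows that $w^0*h$ is constant up to $o(\eta)$ on $0\le j\le K$. Hence $\Lambda(w^0*h)=o(\eta/T)$. On the other hand, shifting the coefficient vector of $\Lambda$ by $l\le H$ places changes it by $\sqrt{6l}/(\delta H^2)$ in Euclidean norm. Therefore

$$|\Lambda(h)-\Lambda(w^0*h)|\le\frac{2\sqrt{6\kappa K}}{\delta H^2}\,|h|=\sqrt\kappa\;O_p(\eta/T),$$

where the $O_p$ term does not depend on $\kappa$. Since $\kappa$ is arbitrary, (4.11) follows.

We now condition on the first sample. Write $\tilde\theta_i=\sum_jc_jY'_{ij}$. For every filter,

$$\sum c_j=0,\qquad\sum c_jt_j=-1,\qquad\sum|c_j|\le C/T.$$

Put $Z_i=-\sum_jc_j\ell(X_i',t_j)$ and $V_{ij}=Y'_{ij}+\ell(X_i',t_j)$. By (4.2) and Lemma 4.4(i), the variables $\log R_{k,N_j}(X)+\ell(X,t_j)$ have bounded second moments for $k=1,2$. Jensen's inequality gives $\mathbb EV_{ij}^2\le C$, and Lemma 4.2 gives $\operatorname{Var}(n^{-1}\sum_iV_{ij})\le C/n$. Let $s_Z$ be the sample standard deviation of the $Z_i$. Uniformly over filters,

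$$\tilde\theta-\Lambda(\hat w*y)=\frac1n\sum_i(Z_i-\mathbb EZ_i)+O_p\Big(\frac1{T\sqrt n}\Big),\qquad s_n=s_Z+O_p\Big(\frac1T\Big).\tag{4.12}$$

The $Z_i$ are i.i.d. with $|Z_i|\le C$ and $\operatorname{Var}Z_1\le CT^{\nu-2}$. With (4.11), this proves (ii).

In case (i) we claim that $T\operatorname{Var}Z_1\ge c$ for large $n$, uniformly over filters. Suppose instead that it tends to zero along some sequence. Let $\pi_n$ be the signed measure with mass $Tc_j$ at $t_j/T\in[1-\varepsilon,1]$. These measures have bounded total variation and first moment $-1$, so a subsequence converges weakly to a nonzero $\pi$. By Lemma 4.4(ii),

$$\sqrt T(Z_1-\theta)=-\int B_T\,d\pi_n\Rightarrow-\int B\,d\pi,$$

where $B$ is the limiting Brownian motion. The limit is a nondegenerate normal variable, which is a contradiction.

Hence $s_Z^2/\operatorname{Var}Z_1=1+O_p(T/\sqrt n)$, and the Berry–Esseen bound for the mean of the $Z_i$ is $O(\sqrt{T/n})$. Now (4.11) and (4.12) give (i). The statement on coverage follows because $T^{-1}\ll T^{-3/4}\ll T^{-1/2}$. □

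PROOF OF COROLLARY 4.1. Let $L=\lceil A\log n\rceil$. The symbols within $L/3$ places of a sampling time determine the sampled point up to $Ce^{-cL}$. By A), the joint law of these blocks is within $Cn\vartheta^{L/3}$ in total variation of the product of their marginals. So, with probability tending to one, the data can be coupled to within $n^{-A'}$ of an exact i.i.d. sample, where $A'\to\infty$ with $A$.

By (2.1), the i.i.d. points are at least $n^{-3/a_0}$ apart, with probability tending to one. For large $A$, every $Y_{ij}$ therefore changes by at most $n^{-2}$. This change, and the rounding, are negligible in (4.6), (4.11) and (4.12).

Finally, the rounded $Y_j$ all agree with those of the i.i.d. sample, except on a further event of probability $O(K/n)$. So $\hat w$ coincides, with probability tending to one, with a filter independent of the second i.i.d. sample. This is what the proof of Theorem 4.3 requires. □

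PROOF OF THEOREM 4.4. (i) The data are $N=n\lfloor A\log n\rfloor$ Bernoulli trials, and $m(p)$ is the binary entropy of $p$ divided by $\log3$. Suppose the set in question has positive measure. Then it has a subset $E$ of positive measure that lies in a compact subinterval of $(0,\frac12)$, and $m'\ge2c$ on a neighborhood of that interval.

Let $e_n(p)=\mathbb P_p(|\check m-m(p)|\ge cN^{-1/2})$. The Hellinger affinity between the laws at $p$ and $p+N^{-1/2}$ is bounded below, so $e_n(p)+e_n(p+N^{-1/2})\ge c'$. Integrate over $E\cap(E-N^{-1/2})$, whose measure tends to that of $E$. This contradicts $\int_Ee_n\to0$.

(ii) Let $k=2\lceil3\log_2n\rceil$ and $m\in\{\frac12,\frac12+\frac1k\}$. Put $b_j=\lfloor j/2\rfloor$ for $j\le k$, and $b_j=k/2+\lfloor m(j-k)\rfloor$ for $j>k$.

Build a measure by repeatedly halving $[0,1]$. If $b_j>b_{j-1}$, each interval surviving from stage $j-1$ divides its mass equally between its halves. Otherwise it passes all its mass to one half. That half is the left one if $j\le k$, and is chosen by an independent fair coin if $j>k$. Since $|b_j-mj|\le2$, every outcome is Ahlfors regular of dimension $m$, with a universal constant.

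The first $k$ stages are the same for both values of $m$. With probability at least $1-n^22^{-k/2}\ge1-1/n$, the observations fall in distinct intervals of stage $k$. Given those intervals, and averaging over the coins, the observations are independent and uniform on them for either $m$. So the two mixtures are within $1/n$ in total variation, while their dimensions differ by $1/k$. The claim follows. □
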